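# A Simple Scaling Algorithm for Minimizing Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata gave a combinatorial algorithm that minimizes an integer-valued submodular function on $n$ elements with $O(n^4\log M)$ function evaluations and $O(n^5\log M)$ arithmetic operations, where $M\ge 2$ bounds the absolute function values. This paper proves the same bounds with a simpler combinatorial algorithm. Each iteration finds a gap among the entries of the current base and moves the elements below the gap to the front of one linear ordering. No flows, distance labels, or saturating steps are needed, and the number of iterations is bounded by a short monotonicity argument.

## 1 Introduction

Consider a ground set $V$ with $n\ge1$ elements. A function $f:2^V\to\mathbf R$ is called *submodular* when
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad (X,Y\subseteq V).$$
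We seek a minimizer of $f$, given an oracle that returns a function value in time $\gamma$. Arithmetic operations and comparisons have unit cost. When $f$ is integer-valued, $M\ge2$ denotes an upper bound on $|f|$, which the algorithm need not know.

Grötschel–Lovász–Schrijver [5] solved this problem in polynomial time by the ellipsoid method. The first combinatorial polynomial algorithms, due to Iwata–Fleischer–Fujishige (IFF) [7] and Schrijver [12], follow Cunningham [1] in maintaining a convex combination of extreme bases. Iwata [6] then obtained the bound $O((n^4\gamma+n^5)\log M)$ for integer-valued functions. His algorithm uses augmenting paths in an auxiliary network, distance labels, and an exchange procedure that solves a transportation problem.

The work closest to ours is the simple algorithm of Iwata–Orlin [8]. It replaces the network by a quadratic potential, and pushes across a threshold that is far from all entries of the current base. It still keeps a distance labeling for each ordering, and it counts saturating and nonsaturating pushes separately. Its basic form takes $O(n^6\gamma\log nM)$ time, and a refinement takes $O((n^4\gamma+n^5)\log nM)$ time. Dadush–Végh–Zambelli [2] reach the latter bound by geometric rescaling. The combinatorial algorithms of Orlin [11] and Kamiyama [9] run in $O(n^5\gamma+n^6)$ time, which does not imply Iwata's bound when $\log M$ is much smaller than $n$. Cutting plane methods [4, 10] are faster, but they are not combinatorial.

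In this paper, we give a short, self-contained proof of Iwata's theorem: *a combinatorial algorithm minimizes any integer-valued submodular function with $O(n^4\log M)$ function evaluations and $O(n^5\log M)$ arithmetic operations.* As in [6], the only linear algebra is the elimination that keeps the convex combination short.

We take the scaling scheme from [6, 7] and the choice of a threshold from [8]. Moving many elements of an ordering at once also appears in [6, 8], and [6] credits this idea to Fujishige. Ene–Nguyen [4] rearrange just one heavily contributing ordering for a different purpose, namely to extract an implication from a cutting plane certificate.

The simplification comes from not requiring the set below the threshold to become tight. If some ordering contributes at least the scale parameter $\delta$ to the slack of this set, we make a step of size exactly $\delta$. If none does, the slack is already small enough to end the phase. Thus every step makes the same progress, and there are no saturating steps for distance labels to count.

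Section 2 collects two elementary facts about bases. Section 3 presents the algorithm and proves it correct, and Section 4 bounds its running time. Section 5, which the main proof does not use, recovers the bound $O((n^6\gamma+n^7)\log n)$ of [6] for real-valued functions.

## 2 Preliminary

The material in this section is standard; see [1, 3]. We include proofs for completeness.

Subtracting a constant from $f$ at most doubles $M$, so we assume $f(\emptyset)=0$. For $x\in\mathbf R^V$ and $Y\subseteq V$, write $x(Y)=\sum_{v\in Y}x(v)$ and $x^-(V)=\sum_{v\in V}\min\{x(v),0\}$. We call $x$ a *base* if $x(V)=f(V)$ and $x(Y)\le f(Y)$ for all $Y\subseteq V$. Convex combinations of bases are bases, and every base satisfies
$$x^-(V)\le x(Y)\le f(Y)\qquad(Y\subseteq V).\tag{2.1}$$

Given a linear ordering $L$ of $V$, let $L(v)$ consist of $v$ and the elements before it. The vector $y$ *generated* by $L$ is given by the greedy formula
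$$y(v)=f(L(v))-f(L(v)\setminus\{v\}).$$
Computing it takes $n$ function evaluations. To *move $X$ to the front* of $L$ is to list $X$ first and $V\setminus X$ afterwards, each in the order of $L$.

**Lemma 2.1** *Let $L'$ arise from $L$ by moving $X$ to the front, and let $y'$ and $y$ be the vectors they generate. Then $y'\ge y$ on $X$, $y'\le y$ on $V\setminus X$, and $y'(X)=f(X)$. Moreover, every generated vector is a base.*

*Proof.* By submodularity, $f(A)-f(A\setminus\{v\})$ does not increase as a set $A\ni v$ grows. We have $L'(v)=L(v)\cap X$ for $v\in X$ and $L'(v)=L(v)\cup X$ for $v\notin X$, which gives the two inequalities. Telescoping gives $y'(X)=f(X)$ and $y(V)=f(V)$. Finally, $y(X)\le y'(X)=f(X)$ with $X$ arbitrary, so $y$ is a base. ■

The second fact is Carathéodory's theorem in algorithmic form.

**Lemma 2.2** *A convex combination $x=\sum_{i\in I}\lambda_iy_i$ of $2n$ bases can be rewritten as a convex combination of at most $n$ of them with $O(n^3)$ arithmetic operations.*

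*Proof.* Since $y_i(V)=f(V)$, the vectors $\hat y_i=(y_i,1)$ span a space of dimension at most $n$. Use Gauss–Jordan elimination to select a basis among them and to express the others in it.

For a nonbasic $\hat y_j=\sum_i a_i\hat y_i$, subtract $\theta$ from $\lambda_j$ and add $\theta a_i$ to each basic $\lambda_i$, where $\theta\ge0$ is maximal subject to $\lambda\ge0$. This preserves $\sum_i\lambda_i\hat y_i=(x,1)$. If $\lambda_j$ is now zero, discard $j$. Otherwise $\lambda_i=0$ for some basic $i$ with $a_i<0$; pivot $j$ into the basis in place of $i$, and discard $i$. Each round costs $O(n^2)$, and after at most $2n$ rounds only a basis remains. ■

We refer to this procedure as $\mathsf{Reduce}(x,I)$. It does not change $x$.

## 3 A scaling algorithm

In this section and the next, $f$ is integer-valued. The algorithm maintains a base as a convex combination $x=\sum_{i\in I}\lambda_iy_i$, where each $y_i$ is generated by a stored ordering $L_i$. It also maintains a parameter $\delta>0$. A *scaling phase* is the part of the computation with one value of $\delta$.

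The *thresholds* of a phase are the members of
$$T=\{0,\,2\delta,\,4\delta,\,\dots,\,2n\delta\}.$$
A threshold $t$ is *free* if $|x(v)-t|\ge\delta$ for all $v\in V$. The $n+1$ open intervals $(t-\delta,t+\delta)$ are disjoint and $x$ has only $n$ entries, so a free threshold always exists.

For a free threshold $t$, put $X=\{v\mid x(v)<t\}$ and $\sigma_i=f(X)-y_i(X)$. An index $i\in I$ is *active* if $\lambda_i\sigma_i\ge\delta$.

The procedure $\mathsf{Push}(i,X)$ applies to an active index $i$. It adds a new index $k$ to $I$, obtains $L_k$ from $L_i$ by moving $X$ to the front, and computes $y_k$. It then sets
$$\lambda_k:=\delta/\sigma_i,\qquad \lambda_i:=\lambda_i-\lambda_k,\qquad x:=x+\lambda_k(y_k-y_i).$$
The coefficients remain nonnegative because $i$ is active. By Lemma 2.1, we have $y_k(X)-y_i(X)=\sigma_i$ and $y_k(V)=y_i(V)$, and the effect on $x$ is as follows.

> $(\ast)$ No entry in $X$ decreases, and their sum rises by exactly $\delta$. No entry outside $X$ increases, and their sum falls by exactly $\delta$.

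Here is the whole algorithm.

**Step 0:** Take any ordering $L_0$ and the base $y_0$ it generates. Set $I:=\{0\}$, $\lambda_0:=1$, $x:=y_0$, and $\delta:=|x^-(V)|/n^2$. If $\delta=0$, return $\emptyset$.

**Step 1:** Choose any free threshold $t$, and set $X:=\{v\mid x(v)<t\}$.

**Step 2:** If some index $i$ is active, then apply $\mathsf{Push}(i,X)$, apply $\mathsf{Reduce}(x,I)$ if $|I|=2n$, and go to Step 1.

**Step 3:** If $4n^2\delta\le1$, return $X$. Otherwise, set $\delta:=\delta/2$ and go to Step 1.

Correctness follows from one estimate.

**Lemma 3.1** *Whenever Step 3 is reached, $f(X)<x^-(V)+4n^2\delta$.*

*Proof.* No index is active and $|I|<2n$, so
$$f(X)-x(X)=\sum_{i\in I}\lambda_i\sigma_i<2n\delta.$$
Since $0\le t\le 2n\delta$, the set $X$ contains every $v$ with $x(v)<0$, and each $v\in X$ has $x(v)<2n\delta$. Hence $x(X)\le x^-(V)+2n^2\delta$. Adding the two inequalities proves the claim. ■

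**Theorem 3.2** *For an integer-valued submodular function $f$, the set returned by the algorithm minimizes $f$.*

*Proof.* If the algorithm stops in Step 0, then (2.1) gives $f(Y)\ge x^-(V)=0=f(\emptyset)$ for all $Y$. If it stops in Step 3, then Lemma 3.1 and (2.1) give $f(X)<f(Y)+1$ for all $Y$. As both values are integers, $f(X)\le f(Y)$. ■

## 4 Complexity

We measure progress at a threshold $s$ by
$$\Phi_s(x)=\sum_{v\in V}\min\{x(v),s\}.$$

**Lemma 4.1** *A $\mathsf{Push}$ at the threshold $t$ increases $\Phi_t(x)$ by $\delta$, and does not decrease $\Phi_s(x)$ for any $s$.*

*Proof.* By $(\ast)$, no entry changes by more than $\delta$. Since $t$ is free, the entries in $X$ stay at most $t$, and the others stay at least $t$.

If $s\ge t$, the terms of $\Phi_s$ indexed by $X$ gain exactly $\delta$ in total, and the other terms lose at most $\delta$ in total. If $s\le t$, the terms indexed by $X$ do not decrease, and the other terms remain equal to $s$. For $s=t$ both statements apply, so the gain is exactly $\delta$. ■

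**Lemma 4.2** *There are at most $10n^2(n+1)$ applications of $\mathsf{Push}$ in any scaling phase.*

*Proof.* Let $\mu$ be the minimum value of $f$. When the phase begins, we have
$$x^-(V)\ge\mu-8n^2\delta.\tag{4.1}$$
In the first phase, this holds because $x^-(V)=-n^2\delta$ and $\mu\le0$. In later phases, it follows from Lemma 3.1 for the previous parameter $2\delta$.

Fix $t\in T$. Since $0\le t\le2n\delta$, every base $x$ satisfies
$$x^-(V)\le\Phi_t(x)\le x^-(V)+nt\le\mu+2n^2\delta,$$
where the last inequality uses (2.1). Thus $\Phi_t(x)$ can rise by at most $10n^2\delta$ during the phase. By Lemma 4.1, at most $10n^2$ pushes use the threshold $t$. There are $n+1$ thresholds. ■

**Theorem 4.3** *For an integer-valued submodular function $f$ with $|f|\le M$ and $M\ge2$, the algorithm finds a minimizer using $O(n^4\log M)$ function evaluations and $O(n^5\log M)$ arithmetic operations.*

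*Proof.* In Step 0, let $P=\{v\mid x(v)\ge0\}$. Then $x^-(V)=f(V)-x(P)\ge f(V)-f(P)\ge-2M$. Hence $4n^2\delta\le8M$ initially, and there are $O(\log M)$ phases. By Lemma 4.2, Steps 1 and 2 are executed $O(n^3\log M)$ times.

Apart from $\mathsf{Reduce}$, one execution finds a free threshold, computes fewer than $2n$ numbers $\sigma_i$, and generates at most one base. This takes at most $n+1$ function evaluations and $O(n^2)$ arithmetic operations. A call of $\mathsf{Reduce}$ costs $O(n^3)$ and occurs at most once per $n$ pushes, so it adds $O(n^2)$ operations per push. The stated bounds follow, and the output is a minimizer by Theorem 3.2. ■

## 5 Discussions

Lemmas 3.1, 4.1, and 4.2 do not use integrality, and Lemma 4.2 needs only (4.1) from the initial value of $\delta$. The scaling phases can therefore serve as the subroutine in the strongly polynomial framework of IFF [7], as those of [6] do. We spell this out, using the form of the framework found in Kamiyama [9].

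**Theorem 5.1** *A real-valued submodular function can be minimized with $O(n^6\log n)$ function evaluations and $O(n^7\log n)$ arithmetic operations.*

*Proof.* We maintain an acyclic directed graph $D$ on $V$, initially without arcs, such that every minimizer of $f$ is *closed*, meaning that no arc leaves it. Let $R(v)$ be the set reachable from $v$, including $v$, and put
$$\eta=\max_{v\in V}\{f(R(v))-f(R(v)\setminus\{v\})\}.$$
For closed sets $Z\subseteq Z'$, we can add the elements of $Z'\setminus Z$ to $Z$ one at a time, each $v$ after the rest of $R(v)$. Submodularity then gives
$$f(Z')\le f(Z)+\eta\,|Z'\setminus Z|.\tag{5.1}$$
So if $V$ is empty or $\eta\le0$, then $V$ is a minimizer and we stop.

Otherwise, let $u$ attain $\eta$, and put $R=R(u)$, $U=V\setminus R$, and $m=|U|$. For $Y\subseteq U$, define
$$g(Y)=\min\{f(Z)-f(R)+\eta\,(|Y\cup R|-|Z|)\mid R\subseteq Z\subseteq Y\cup R,\ Z\text{ closed}\}.$$
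Taking the union and intersection of optimal sets $Z$ shows that $g$ is submodular. Also $g(\emptyset)=0$, and $Z=R$ shows that $g(\{v\})\le\eta$. By (5.1), the largest closed subset of $Y\cup R$ is an optimal $Z$. Consequently, if a minimizer $W$ of $f$ contains $u$, then $W\setminus R$ minimizes $g$, and
$$g(W\setminus R)=f(W)-f(R)\le f(R\setminus\{u\})-f(R)=-\eta.\tag{5.2}$$

Suppose $m\ge1$. Every base $x$ of $g$ has entries at most $\eta$, so $x^-(U)\ge g(U)-m\eta$. Thus (4.1) holds for $g$ with $\delta=\eta/m$. Run the scaling phases on $g$ from this value, and stop after the first phase with $4m^2\delta\le\eta/m$. This takes $O(\log n)$ phases, and Lemma 3.1 gives $X$ and $x$ with $g(X)<x^-(U)+\eta/m$. There are two cases.

- If $m=0$ or $x^-(U)>-\eta$, then $g>-\eta$ everywhere. By (5.2), no minimizer of $f$ contains $u$, and we delete $u$ from $V$ and $D$.
- Otherwise, some $w\in U$ has $x(w)\le-\eta/m$. Every $Y\subseteq U\setminus\{w\}$ satisfies $g(Y)\ge x(Y)\ge x^-(U)-x(w)>g(X)$, so $w$ lies in every minimizer of $g$. Hence every minimizer of $f$ containing $u$ contains $w$. We add the new arc $(u,w)$. If this creates a cycle, we merge its strongly connected component into one element.

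In both cases the minimizers are preserved, and we repeat. An arc persists until its ends are merged or one of them is deleted, so there are $O(n^2)$ iterations.

In each iteration, the sets $R(v)$ and the value $\eta$ take $O(n^3)$ operations and $O(n)$ evaluations. The largest closed subset of a set $A$ is $\{v\mid R(v)\subseteq A\}$, and it can be found for all members of a chain in $O(n^2)$ total time. Thus a value or a generated base of $g$ takes $O(n)$ evaluations of $f$ and $O(n^2)$ operations. Each phase therefore costs $O(n^4)$ evaluations and $O(n^5)$ operations as before, and there are $O(n^2\log n)$ phases in all. ■

Our algorithm uses multiplications and divisions. We do not treat the fully combinatorial variant discussed in [6], whose bound has since been improved in [8, 9].

## References

[1] W. H. CUNNINGHAM, *On submodular function minimization*, Combinatorica, 5 (1985), 185–192.

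[2] D. DADUSH, L. A. VÉGH, AND G. ZAMBELLI, *Geometric rescaling algorithms for submodular function minimization*, Math. Oper. Res., 46 (2021), 1081–1108.

[3] J. EDMONDS, *Submodular functions, matroids, and certain polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[4] A. ENE AND H. L. NGUYEN, *A faster strongly polynomial time algorithm for submodular function minimization*, arXiv:2610.25403.

[5] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *The ellipsoid method and its consequences in combinatorial optimization*, Combinatorica, 1 (1981), 169–197.

[6] S. IWATA, *A faster scaling algorithm for minimizing submodular functions*, IPSJ SIG Notes, Algorithms 83-6 (2002); journal version in SIAM J. Comput., 32 (2003), 833–840.

[7] S. IWATA, L. FLEISCHER, AND S. FUJISHIGE, *A combinatorial strongly polynomial algorithm for minimizing submodular functions*, J. ACM, 48 (2001), 761–777.

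[8] S. IWATA AND J. B. ORLIN, *A simple combinatorial algorithm for submodular function minimization*, Proc. 20th ACM-SIAM Symposium on Discrete Algorithms, 2009, pp. 1230–1237.

[9] N. KAMIYAMA, *A fully combinatorial submodular function minimization algorithm with priority updates*, arXiv:2612.42215.

[10] Y. T. LEE, A. SIDFORD, AND S. C.-W. WONG, *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015, pp. 1049–1065.

[11] J. B. ORLIN, *A faster strongly polynomial time algorithm for submodular function minimization*, Math. Programming, 118 (2009), 237–251.

[12] A. SCHRIJVER, *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory, Ser. B, 80 (2000), 346–355.
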